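\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[letterpaper,margin=1.3in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\im}{im}

\title{Learning Mixed Graphs with Multidirected Edges in Polynomial Time from Cumulants of Logarithmic Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

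\begin{document}
\maketitle

\begin{abstract}
Liu, Robeva and Wang proved that a bow-free acyclic mixed graph with multidirected edges can be recovered from the moments of a generic linear non-Gaussian structural equation model. We strengthen their theorem. The third cumulant tensor alone yields the directed edges and their coefficients in $O(p^6)$ arithmetic operations, where $p$ is the number of vertices. No degree bound is needed, and the coefficients need not be generic. When each multidirected edge is a hidden variable acting linearly, we recover all such edges, including nested ones, in polynomial time from cumulants of order at most $2\log_2 d+4$, where $d$ is the largest number of edges sharing two vertices. The smallest order that suffices for any method is $(\alpha+o(1))\log_2 d$, where $\alpha=0.2938\ldots$ solves $(1+\alpha)^{1+\alpha}=2\alpha^\alpha$. For nonlinear confounding, we extend identifiability to a class of graphs in which every pair of vertices may form a bow.
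\end{abstract}

{\small\noindent Keywords: Causal discovery, hidden variables, multidirected edges, cumulants, identifiability.\\
MSC2020: 62H22, 62R01, 14N07.}

\section{Introduction}

We study how much computation, and how high an order of cumulants, it takes to learn a linear causal model with hidden variables. The model is described by a mixed graph $G=(V,\cD,\cH)$ on $V=\{1,\ldots,p\}$, and the observed variables satisfy
$$X_v=\sum_{u\in\pa(v)}b_{vu}X_u+\varepsilon_v,\qquad v\in V.$$
The directed edges $\cD$ record the nonzero entries of $B=(b_{vu})$. A multidirected edge $h\in\cH$ is a set of vertices whose errors share a hidden cause.

Shimizu et al.~\cite{SHHK} showed that non-Gaussian errors make an acyclic graph identifiable when there are no hidden causes. Hoyer et al.~\cite{HSKP} and Salehkaleybar et al.~\cite{SGKZ} allow linear hidden causes and use overcomplete independent component analysis. The BANG algorithm of Wang and Drton~\cite{WD} avoids this step. For generic coefficients and error moments, it recovers any bow-free acyclic graph with directed and bidirected edges. It searches over candidate parent sets, and its polynomial bound on the number of tests requires bounded degree. Liu, Robeva and Wang~\cite{LRW} add a second stage, which merges bidirected edges into multidirected ones. Their main theorem says that the resulting algorithm, MBANG, is correct for generic parameters. The second stage enumerates cliques, uses a cumulant of order $k$ to find an edge of size $k$, and reports only maximal edges.

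More recent work treats graphs with bows. For linear hidden causes, Schkoda, Robeva and Drton~\cite{SRD} recover the model from cumulants under a local bound on the number of hidden variables, and Cai and Hara~\cite{CH} remove that bound. Both methods use cumulants of order at least $\ell+2$ for a pair of vertices with $\ell$ confounders. Dai et al.~\cite{DASZ} characterize distributional equivalence for linear hidden variables, with cycles allowed. For nonlinear hidden causes, Tramontano, Drton and Etesami~\cite{TDE} decide which coefficients are identifiable when the graph is given.

Let $d$ be the largest number of multidirected edges that contain a common pair of vertices. Our results are as follows.
\begin{enumerate}
\item For every bow-free acyclic graph and \emph{every} coefficient matrix, we compute $B$ from the third cumulant tensor in $O(p^6)$ operations. Only the $p$ numbers $\E[\varepsilon_v^3]$ have to be generic. With moments of higher order, the same algorithm works under pairwise independence alone, as in~\cite{WD} (Theorem~\ref{thm:B}). To our knowledge, no polynomial-time algorithm was known for these problems without a degree bound.
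\item For linear hidden causes, one for each edge, we recover all of $\cH$ in polynomial time from cumulants of order at most $2\log_2d+4$ (Theorem~\ref{thm:main}). For example, if two hidden variables have a hundred children each, MBANG goes up to order $100$, whereas order $6$ is enough for us. Compared with~\cite{SRD,CH}, the dependence on $d$ drops from linear to logarithmic. Those papers also allow several hidden variables with identical sets of children, which this result does not.
\item In the same model, the least order that determines the graph is $(\alpha+o(1))\log_2d$, with $\alpha=0.2938\ldots$ (Theorem~\ref{thm:order}).
\item For error cumulants that are generic subject to the multi-trek rule, we replace bow-freeness by a weaker condition: each endpoint of a directed edge lies in a maximal multidirected edge that avoids the other endpoint, or in no multidirected edge at all (Theorem~\ref{thm:bows}).
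\end{enumerate}

Section~\ref{sec:background} fixes the models and the notation. Section~\ref{sec:main} gives the algorithm and its proof of correctness. Section~\ref{sec:further} determines the optimal order and treats bows, and Section~\ref{sec:discussion} lists what remains open.

\section{Background}\label{sec:background}

\subsection{Mixed graphs with multidirected edges}

\begin{definition}
A \emph{mixed graph} $G=(V,\cD,\cH)$ consists of a directed graph $(V,\cD)$ without loops and a set $\cH$ of subsets of $V$, each of size at least two. It is \emph{acyclic} if $(V,\cD)$ is. A \emph{bow} is a directed edge whose endpoints lie in a common member of $\cH$. For $u\ne v$, put $\cH_{uv}=\{h\in\cH:u,v\in h\}$. The \emph{codegree} of $G$ is $d=\max_{u\neq v}|\cH_{uv}|$, with the convention $d=1$ if $\cH=\emptyset$.
\end{definition}

One member of $\cH$ may contain another. We write $\pa(v)$ and $\an(v)$ for the parents and ancestors of $v$. A vertex is not its own ancestor or descendant. For $S\subseteq V$, the space $\R^S$ consists of the vectors in $\R^p$ supported in $S$. The unit vectors, as rows or as columns, are denoted by $e_v$.

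\subsection{Linear structural equation models}

Let $X=BX+\varepsilon$, where $\varepsilon$ is centered and $b_{vu}\ne0$ exactly when $u\to v\in\cD$. All moments that we use are assumed to be finite. Put
$$W=I-B,\qquad A=W^{-1},$$
and let $w_v$ be the rows of $W$ and $a_u$ the columns of $A$. Then $\varepsilon_v=w_vX$, and $xX=\sum_u(xa_u)\varepsilon_u$ for each row vector $x$. If $G$ is acyclic, then $A_{uu}=1$, and for $s\neq u$ we have $A_{su}=0$ unless $s$ is a descendant of $u$. We do not assume the converse, so effects along different paths may cancel.

\begin{definition}
The \emph{linear confounding model} of $G$ is given by
\begin{equation}\label{eq:linear}
\varepsilon=\xi+\sum_{h\in\cH}\gamma_hL_h,
\end{equation}
where the scalar variables $\xi_1,\ldots,\xi_p$ and $L_h$, $h\in\cH$, are independent, and the \emph{loading vector} $\gamma_h\in\R^p$ has support $h$. Its \emph{noise parameters} are the loadings and the cumulants $\kappa_k(\xi_v)$ and $\kappa_k(L_h)$, $k\ge2$.
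\end{definition}

\subsection{Cumulants and the multi-trek rule}

Let $\mathcal C^{(k)}$ and $\mathcal E^{(k)}$ be the cumulant tensors of order $k$ of $X$ and $\varepsilon$. Cumulants are multilinear, and they add over independent summands. The method of~\cite{LRW} rests on the multi-trek rule of Robeva and Seby~\cite{RS}. For the errors, this rule says
\begin{equation}\label{eq:trek}
\mathcal E^{(k)}_{i_1,\ldots,i_k}=0\quad\text{unless $i_1=\cdots=i_k$ or $\{i_1,\ldots,i_k\}\subseteq h$ for some $h\in\cH$.}
\end{equation}
It holds in~\eqref{eq:linear}. It still holds if the terms $\gamma_hL_h$ are replaced by arbitrary independent random vectors with values in $\R^h$, so it allows nonlinear and multidimensional hidden causes.

A statement holds for \emph{generic} parameters if it holds outside a proper algebraic subset. The cumulants of a scalar variable of orders $2,\ldots,k$ range over a set with nonempty interior, so they may be treated as free parameters. A semialgebraic set of measure zero lies in a proper algebraic subset. By Fubini's theorem, we may therefore verify that a semialgebraic condition is generic by varying some of the parameters while the others are fixed.

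Running times count arithmetic operations, tests for zero, and evaluations of moments $\E[(x_1X)\cdots(x_kX)]$. On a sample, such an evaluation is one pass through the data. A cumulant of order $k$ is obtained from $2^k$ moments in $O(3^k)$ operations by the usual recursion over subsets.

\section{Main Result}\label{sec:main}

We keep the two-stage plan of~\cite{LRW}, in which the direct effects are removed before the hidden variables are examined. Both stages are replaced.

\begin{algorithm}[H]
\caption{Recover the mixed graph}\label{alg:all}
\begin{algorithmic}[1]
\STATE Compute $B$ and its support $\cD$ by Algorithm~\ref{alg:B} with the test $K_3$.
\STATE Put $\varepsilon=(I-B)X$.
\STATE For each pair $u\ne v$ with $\E[\varepsilon_u\varepsilon_v]\ne0$, compute $\cH_{uv}$ by Algorithm~\ref{alg:H}.
\STATE Output $B$ and $(V,\cD,\cH)$, where $\cH$ is the union of the families found.
\end{algorithmic}
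\end{algorithm}

\subsection{Finding the directed edges}

A \emph{test} assigns to each row vector $x$ a linear space $K(x)$ of row vectors $y$, those for which $yX$ appears to be independent of $xX$. For $k\ge3$, let $T_k(x)$ be the symmetric matrix with entries $\cum(xX,\ldots,xX,X_s,X_t)$, where $xX$ occurs $k-2$ times. We use the tests
$$K_k(x)=\{y:yT_k(x)=0\},\qquad K_*(x)=\{y:\E[(xX)^j\,yX]=0\text{ for }1\le j\le p\}.$$

As in BANG~\cite{WD}, a proposed equation for $v$ is accepted if its residual appears independent of the residuals of the proposed parents. The difference is that we do not search over parent sets. We start with all vertices as candidates and delete them one at a time. Given spaces $K^u$, a vertex $v$ and a set $P\subseteq V\setminus\{v\}$, a \emph{witness} for $u\in P$ is a vector
$$y\in K^u\cap\R^{P\cup\{v\}}\quad\text{with $y_v=1$ and $y_u\neq0$.}$$
Different candidates may have different witnesses. Each witness provides one linear equation for the row $w_v$.

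\begin{algorithm}[H]
\caption{Recover the direct effects with a test $K$}\label{alg:B}
\begin{algorithmic}[1]
\STATE Set $\hat W=I$. Denote its rows by $\hat w_u$.
\FOR{$p-1$ rounds}
\STATE Compute $K^u=K(\hat w_u)$ for all $u$, and the columns $\hat a_u$ of $\hat A=\hat W^{-1}$.
\FORALL{$v\in V$}
\STATE Set $P=V\setminus\{v\}$. While some $u\in P$ has no witness, delete it from $P$.
\STATE Choose a witness $y^u$ for each remaining $u\in P$.
\STATE Solve for $y\in\R^{P\cup\{v\}}$ with $y_v=1$ and $(y-y^u)\hat a_u=0$ for all $u\in P$.
\STATE If $y\in K^u$ for all $u\in P$ with $y_u\ne0$, the new row $v$ is $y$. Otherwise it is $e_v$.
\ENDFOR
\STATE Replace the rows of $\hat W$ by the new rows.
\ENDFOR
\STATE Output $I-\hat W$.
\end{algorithmic}
\end{algorithm}

\subsection{Finding the multidirected edges}

Fix $u\ne v$. For a monomial $\mu=t_{s_1}\cdots t_{s_j}$ in the indeterminates $t_1,\ldots,t_p$, define
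$$c(\mu)=\cum(\varepsilon_u,\varepsilon_v,\varepsilon_{s_1},\ldots,\varepsilon_{s_j}).$$
In the model~\eqref{eq:linear}, put $g_h=\gamma_h/\gamma_{hu}$ for $h\in\cH_{uv}$. Then
\begin{equation}\label{eq:c}
c(\mu)=\sum_{h\in\cH_{uv}}\lambda_{h,j}\,\mu(g_h),\qquad \lambda_{h,j}=\kappa_{j+2}(L_h)\,\gamma_{hu}^{j+1}\gamma_{hv}.
\end{equation}
We recover the points $g_h$ by classical means: a monomial basis built degree by degree~\cite{MB}, followed by simultaneous diagonalization of moment matrices~\cite{LRA,BCMT}. Because the points have distinct supports, the process will stop at a logarithmic degree.

\begin{algorithm}[H]
\caption{Recover the multidirected edges containing $u$ and $v$}\label{alg:H}
\begin{algorithmic}[1]
\STATE Set $\cS_0=\{1\}$.
\STATE For $j=0,1,\ldots$, form the matrix $(c(\mu\nu))$, where $\mu,\nu$ range over $\{t_s\sigma:s\in V,\ \sigma\in\cS_j\}$, and let $\cS_{j+1}$ index a basis of its columns. Stop at the first $j$ with $|\cS_{j+1}|=|\cS_j|$.
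\STATE For $s\in V$, put $M_s=(c(t_ut_s\mu\nu))_{\mu,\nu\in\cS_j}$ and $R_s=M_u^{-1}M_s$.
\STATE Start with the single space $\R^{|\cS_j|}$. For $s=1,\ldots,p$, replace each current space $U$ by the nonzero spaces among $U\cap\ker R_s$ and $U\cap\im R_s$.
\STATE For each final space, take a nonzero vector $z$ in it and define $g\in\R^p$ by $R_sz=g_sz$. Output $g$ and its support.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical results}

Let $G$ be acyclic. For $Q\subseteq\an(v)$, let $w_v^Q$ be the row vector in $\R^{Q\cup\{v\}}$ whose $v$-th entry is $1$ and which satisfies $w_v^Qa_u=0$ for all $u\in Q$. It exists and is unique because $A_{Q,Q}$ is unitriangular in a topological order. These vectors encode the marginal direct effects of~\cite{WD}. They depend only on $B$, and
$$w_v^\emptyset=e_v,\qquad w_v^{\pa(v)}=w_v,\qquad w_v^Qa_v=1.$$

\begin{lemma}\label{lem:test}
Let $G$ be acyclic, and suppose that the test $K$ satisfies
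\begin{itemize}
\item[\rm(T1)] $w_v\in K(w_u)$ whenever $u\to v\in\cD$;
\item[\rm(T2)] $ya_u=0$ whenever $u\in V$, $Q\subseteq\an(u)$ and $y\in K(w_u^Q)$.
\end{itemize}
Then Algorithm~\ref{alg:B} returns $B$. It evaluates $K$ at most $p^2$ times and performs $O(p^6)$ other operations.
\end{lemma}

\begin{proof}
We first show that each row $\hat w_u$ always has the form $w_u^Q$ with $Q\subseteq\an(u)$. This holds initially. Suppose that it holds at the start of a round. Then $\hat W$ and $\hat A$ are unitriangular in a topological order of $G$. The system in line 7 has matrix $\hat A_{P,P}$, so it has a unique solution.

Fix $v$, and let $P$ be the set left after line 5. For $u\in P$, condition (T2) gives
$$0=y^ua_u=y^u_u+\sum_{s\text{ a descendant of }u}y^u_sA_{su}.$$
As $y^u_u\neq0$, the vertex $u$ has a descendant in $P\cup\{v\}$. We may pass to that descendant and repeat. By acyclicity this process ends, and it can end only at $v$. Hence $P\subseteq\an(v)$. If line 8 accepts $y$, let $Q=\{u\in P:y_u\ne0\}$. By (T2), $ya_u=0$ for all $u\in Q$, so $y=w_v^Q$. Otherwise the new row is $w_v^\emptyset$. This proves the claim.

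Next, suppose that $\hat w_u=w_u$ for all $u\in\an(v)$ at the start of a round. As long as $P\supseteq\pa(v)$, the vector $w_v$ is a witness for every parent of $v$, by (T1). So no parent is ever deleted, and the final set satisfies $\pa(v)\subseteq P\subseteq\an(v)$. The set $\an(v)$ is closed under taking parents, so the rows of $\hat A$ and $A$ indexed by it agree. For $u\in P$, the vector $w_v-y^u$ is supported in $P$. Therefore
$$(w_v-y^u)\hat a_u=w_va_u-y^ua_u=0.$$
Thus line 7 gives $y=w_v$, and line 8 accepts it by (T1). By induction, after $r$ rounds the row of $v$ is correct if all directed paths ending at $v$ have at most $r$ edges. After $p-1$ rounds, $\hat W=W$.

For the running time, maintain a basis of each space $K^u\cap\R^{P\cup\{v\}}$. A witness for $u$ exists exactly when neither the $u$-th nor the $v$-th coordinate vanishes identically on this space. In that case one is obtained by rescaling a basis vector or a sum of two. After a deletion, each of the at most $p$ bases is updated in $O(p^2)$ operations. So each vertex costs $O(p^4)$ operations per round.
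\end{proof}

\begin{theorem}\label{thm:B}
Let $G$ be a bow-free acyclic mixed graph, and let $B$ be any matrix with support $\cD$.
\begin{itemize}
\item[\rm(a)] Let $k\ge3$, and fix any off-diagonal entries of $\mathcal E^{(k)}$ satisfying~\eqref{eq:trek}. For generic values of the $p$ diagonal entries, Algorithm~\ref{alg:B} with the test $K_k$ returns $B$. In particular, $B$ is computed from $\mathcal C^{(3)}$ in $O(p^6)$ operations.
\item[\rm(b)] In the model~\eqref{eq:linear}, suppose that $\kappa_4(\xi_v)>0$ and $\kappa_4(L_h)\ge0$ for all $v$ and $h$. Then the algorithm with the test $K_4$ returns $B$, with no exceptional parameters.
\item[\rm(c)] Instead of~\eqref{eq:trek}, assume only that $\varepsilon_u$ and $\varepsilon_v$ are independent whenever $u\to v\in\cD$. Fix the off-diagonal entries of $\mathcal E^{(2)},\ldots,\mathcal E^{(p+1)}$. For generic diagonal entries, the algorithm with the test $K_*$ returns $B$ in $O(p^6)$ operations and moment evaluations.
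\end{itemize}
\end{theorem}

\begin{proof}
We verify (T1) and (T2). For (T2), it is enough to treat each of the finitely many vectors $x=w_u^Q$ separately. Recall that $xa_u=1$.

(a) By multilinearity,
$$T_k(x)=\sum_{i_1,\ldots,i_k}\mathcal E^{(k)}_{i_1,\ldots,i_k}(xa_{i_1})\cdots(xa_{i_{k-2}})\,a_{i_{k-1}}a_{i_k}^T.$$
Hence $w_vT_k(w_u)=\sum_s\mathcal E^{(k)}_{u,\ldots,u,v,s}\,a_s^T$. If $u\to v$, this is zero by~\eqref{eq:trek} and bow-freeness, which proves (T1).

For (T2), vary $\omega=\mathcal E^{(k)}_{u,\ldots,u}$ and fix all other entries. Then $T_k(x)=T+\omega a_ua_u^T$ for a fixed symmetric matrix $T$. Suppose that (T2) fails at $\omega$ for a vector $y$, and at $\omega'$ for a vector $z$. Then
$$0=y(T+\omega a_ua_u^T)z^T-y(T+\omega'a_ua_u^T)z^T=(\omega-\omega')(ya_u)(za_u),$$
so $\omega=\omega'$. Thus at most one value of $\omega$ is exceptional, and (T2) holds generically. One evaluation of $K_3$ from $\mathcal C^{(3)}$ costs $O(p^3)$ operations.

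(b) Condition (T1) holds as in (a). The matrix
$$T_4(x)=\sum_s\kappa_4(\xi_s)(xa_s)^2a_sa_s^T+\sum_h\kappa_4(L_h)(xA\gamma_h)^2(A\gamma_h)(A\gamma_h)^T$$
is a sum of positive semidefinite matrices. So $yT_4(x)y^T\ge\kappa_4(\xi_u)(ya_u)^2$, which gives (T2).

(c) Condition (T1) is immediate. For $1\le j\le p$, let $z_j$ be the column vector $\cum(xX,\ldots,xX,X)$, with $j$ copies of $xX$. The identity
$$\E[(xX)^jX]=\sum_{i=1}^j\binom ji\E[(xX)^{j-i}]\,z_i$$
shows that $K_*(x)$ is the annihilator of $z_1,\ldots,z_p$. Write $z_j=r_j+\kappa_{j+1}(\varepsilon_u)a_u$, where $r_j$ involves none of the marginal cumulants of $\varepsilon_u$. The $p$ vectors $r_j$ are dependent modulo $a_u$, say $\sum_j\theta_jr_j=\rho a_u$ with $\theta\neq0$. Then
$$\sum_j\theta_jz_j=\Big(\rho+\sum_j\theta_j\kappa_{j+1}(\varepsilon_u)\Big)a_u.$$
If the marginal cumulants of $\varepsilon_u$ avoid one hyperplane, then $a_u$ lies in the span of the $z_j$, and (T2) follows. One evaluation of $K_*$ takes $p^2$ moments and $O(p^3)$ operations.
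\end{proof}

The second stage relies on the next lemma. Its combinatorial content is the Frankl--Pach bound on the support of a null design~\cite{FP}. We include the short proof.

\begin{lemma}\label{lem:log}
Let $N=|\cH_{uv}|\ge1$, and let $U_j\subseteq\R^N$ be spanned by the vectors $(\mu(g_h))_{h\in\cH_{uv}}$, where $\mu$ runs over the monomials of degree $j$. For generic loadings, $U_j=\R^N$ whenever $j\ge\lfloor\log_2N\rfloor$.
\end{lemma}

\begin{proof}
Since $g_{hu}=1$, the space $U_j$ contains the evaluations of all polynomials of degree at most $j$. Full rank is a Zariski open condition, so we may take $g_h$ to be the indicator vector of $h$. Suppose that $\theta\neq0$ is orthogonal to $U_j$, and consider the sets $h$ with $\theta_h\ne0$. While more than one remains, choose a vertex $s$ that lies in some but not all of them. Keep those that contain $s$ or those that do not, whichever are fewer, and record the factor $t_s$ or $1-t_s$ accordingly. After at most $\lfloor\log_2N\rfloor$ steps a single set $h$ remains. The product of the recorded factors equals $1$ at $g_h$ and $0$ at every other $g_{h'}$ with $\theta_{h'}\neq0$. Hence $\theta_h=0$, a contradiction.
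\end{proof}

\begin{theorem}\label{thm:main}
Let $X$ follow the linear confounding model of a bow-free acyclic mixed graph $G$ of codegree $d$. For every $B$ and generic noise parameters, Algorithm~\ref{alg:all} returns $G$ and $B$, and finds every loading vector up to scale. It runs in time polynomial in $p$ and $d$, and it uses only cumulants of order at most $2\lfloor\log_2d\rfloor+4$. It does not need to know $d$.
\end{theorem}

\begin{proof}
Varying $\kappa_3(\xi_v)$ shifts the $v$-th diagonal entry of $\mathcal E^{(3)}$ and changes no other entry. So the first stage is correct by Theorem~\ref{thm:B}(a). By~\eqref{eq:c}, generically $\E[\varepsilon_u\varepsilon_v]\ne0$ exactly when $\cH_{uv}\ne\emptyset$. Fix such a pair, and use the notation of Lemma~\ref{lem:log}.

For a list of monomials of degree $i$, let $Z=(\mu(g_h))_{h,\mu}$ be its evaluation matrix. By~\eqref{eq:c},
$$(c(\mu\nu))_{\mu,\nu}=Z^T\diag(\lambda_{h,2i})Z.$$
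This matrix has the same rank as $Z$ when all $\lambda_{h,2i}$ equal $1$, and hence also for generic $\kappa_{2i+2}(L_h)$. It then has the same kernel as $Z$. If the evaluations of $\cS_j$ span $U_j$, then those of the monomials $t_s\sigma$, $\sigma\in\cS_j$, span $U_{j+1}$. By induction, each $\cS_j$ evaluates to a basis of $U_j$.

We have $U_j\subseteq U_{j+1}$. If equality holds, then $U_j$ is stable under multiplication by every coordinate, so all later spaces equal $U_j$. Lemma~\ref{lem:log} then gives $U_j=\R^N$. Thus line 2 of Algorithm~\ref{alg:H} stops at the first $j$ with $U_j=\R^N$, and $j\le\lfloor\log_2d\rfloor$.

Now the evaluation matrix $Z$ of $\cS_j$ is invertible, and
$$M_s=Z^T\diag(\lambda_{h,2j+2}\,g_{hs})Z,\qquad R_s=Z^{-1}\diag(g_{hs})Z.$$
The image of $R_s$ is spanned by the columns of $Z^{-1}$ indexed by the edges that contain $s$. The kernel is spanned by the other columns. Since the edges are distinct sets, line 4 ends with the $N$ lines spanned by the individual columns. So line 5 returns exactly the vectors $g_h$.

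Every matrix in Algorithm~\ref{alg:H} has at most $pd$ rows and columns. Every cumulant has order at most $2j+4\le2\log_2d+4$, so it can be computed from moments in time polynomial in $d$.
\end{proof}

Like MBANG, the algorithm tolerates small errors in the moments.

\begin{theorem}\label{thm:stable}
Fix generic parameters as in Theorem~\ref{thm:main}. For every sufficiently small $\delta>0$ there is a $\delta'>0$ with the following property. If the moments of order at most $2\lfloor\log_2d\rfloor+4$ are given with error less than $\delta'$, and each test $z=0$ is replaced by $|z|<\delta$, then Algorithm~\ref{alg:all} returns $G$. Its estimate of $B$ converges to $B$ as the error tends to zero.
\end{theorem}

\begin{proof}
Implement the algorithm by Gaussian elimination, making all choices in a fixed order. The exact run is then a finite sequence of field operations and tests for zero. Along this sequence, each computed number is a rational function of the moments that is continuous at the true moments. Let $\delta$ be smaller than the absolute value of every nonzero number tested in the exact run. For $\delta'$ small enough, induction along the sequence shows that every test has the same outcome in the perturbed run. These outcomes determine the output graph, and the last claim follows by continuity.
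\end{proof}

\section{Optimality and Extensions}\label{sec:further}

\subsection{The optimal cumulant order}

\begin{definition}
Let $k(d)$ be the least $k\geq2$ for which there is a map from cumulants of order at most $k$ to mixed graphs with the following property. For every $p$ and every bow-free acyclic $G$ of codegree at most $d$, the map returns $G$ at generic parameters of the linear confounding model of $G$.
\end{definition}

Put $\phi(t)=(1+t)\log_2(1+t)-t\log_2t$. This function is increasing, and $\phi'\ge1$ on $(0,1]$. Let $\alpha=0.2938\ldots$ be the solution of $\phi(\alpha)=1$. We will use the standard entropy bounds
\begin{equation}\label{eq:entropy}
\frac{2^{q\phi(m/q)}}{q+m+1}\le\binom{q+m}{m}\le2^{q\phi(m/q)}.
\end{equation}

\begin{theorem}\label{thm:order}
As $d\to\infty$,
$$\alpha\lfloor\log_2d\rfloor<k(d)\le\alpha\log_2d+O(\log\log d).$$
\end{theorem}

The upper bound needs two lemmas. For a family $\cG$ of subsets of $V$, let $H_\cG(j)$ be the number of monomials of degree $j$ whose support is contained in a member of $\cG$. If $f_l$ is the number of $l$-element sets contained in a member of $\cG$, then
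\begin{equation}\label{eq:hilbert}
H_\cG(j)=\sum_{l\ge1}f_l\binom{j-1}{l-1}.
\end{equation}

\begin{lemma}\label{lem:count}
Let $q=\lceil\log_2d\rceil$, $m=\lceil\alpha q+14\log_2q\rceil$ and $j=m+6$. If $d$ exceeds an absolute constant, then every nonempty family $\cG$ of at most $d$ sets, each of size at least two, satisfies
$$H_\cG(j)>\sum_{h\in\cG}|h|.$$
\end{lemma}

\begin{proof}
Let $N_i$ be the number of members of size $i$. Since $\sum_{i\ge2}i^{-2}<1$, it suffices to prove $H_\cG(j)\ge i^3N_i$ for every $i\ge2$. If $i\le j-4$ and $j$ is large, then $\binom{j-1}{i-1}\ge i^3$, and the claim follows from~\eqref{eq:hilbert}.

Let $i\ge j-3=m+3$ and $N_i>0$. Let $n\ge i$ be the largest integer with $\binom ni\le N_i$, and put $\nu=\min(n,q)$. Since $N_i<\binom{n+1}i\le2^n$ and $N_i\le d$, we have $N_i\le2^\nu$. The Kruskal--Katona theorem~\cite{Bol} says that a family of at least $\binom ni$ sets of size $i$ has at least $\binom nl$ subsets of size $l$, for each $l\le i$. With~\eqref{eq:hilbert} and Vandermonde's identity, it gives
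$$H_\cG(j)\ge\sum_{l=1}^{m+3}\binom nl\binom{m+2}{l-1}=\binom{n+m+2}{m+3}\ge\frac{i^3}{j^3}\binom{n+m}m.$$
For large $d$ we have $q/4\le m\le q$, so $\nu\ge q/4$. By~\eqref{eq:entropy} and $\phi'\geq1$, we also have $\binom{q+m}m\ge2^qq^{14}/(2q+1)$. The factors $1+m/l$ decrease with $l$. Hence, for large $d$,
$$\binom{n+m}m\ge\prod_{l=1}^{\nu}\Big(1+\frac ml\Big)\ge\binom{q+m}m^{\nu/q}\ge2^\nu\Big(\frac{q^{14}}{2q+1}\Big)^{1/4}\ge2^\nu j^3.$$
The two displays give $H_\cG(j)\ge i^32^\nu\ge i^3N_i$.
\end{proof}

We now identify $\gamma\in\CC^p$ with the linear form $\sum_s\gamma_st_s$.

\begin{lemma}\label{lem:direct}
Let $j\geq1$, and suppose that $H_\cG(j)>\sum_{h\in\cG}|h|$ for every nonempty subfamily $\cG$ of a family $\cF$. Then, for generic $\gamma_h\in\CC^h$, the linear map
$$(\ell_h)_{h\in\cF}\longmapsto\sum_{h\in\cF}\gamma_h^j\ell_h,\qquad \ell_h\in\CC^h,$$
is injective.
\end{lemma}

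\begin{proof}
Otherwise the map fails to be injective for every choice of the $\gamma_h$. Let $\cG\subseteq\cF$ be minimal with this property. Fix $(\gamma_h)_{h\in\cG}$ so that the map is injective for every proper subfamily of $\cG$, and put $U=\sum_{h\in\cG}\gamma_h^{j-1}\CC^h$.

Take $h\in\cG$ and a nonzero $\beta\in\CC^h$. With $\beta$ in place of $\gamma_h$, the map for $\cG$ still has a kernel. So there is a relation
$$\beta^j\ell=\sum_{h'\in\cG\setminus\{h\}}\gamma_{h'}^j\ell_{h'},$$
and $\ell\ne0$ by injectivity for $\cG\setminus\{h\}$. Some directional derivative of $\beta^j\ell$ is a nonzero multiple of $\beta^j$. This is clear if $\ell$ is proportional to $\beta$. Otherwise, use a direction on which $\beta$ vanishes and $\ell$ does not. Every directional derivative of the right side lies in $U$. Hence $\beta^j\in U$.

These powers span all forms of degree $j$ in the variables indexed by $h$. As $h\in\cG$ was arbitrary, $H_\cG(j)\le\dim U\le\sum_{h\in\cG}|h|$, a contradiction.
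\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
\emph{Upper bound.} Take $d$ large and $j$ as in Lemma~\ref{lem:count}. We show that order $j+4$ suffices. For a family $\cF$ of at most $d$ subsets of $V$ of size at least two, let $J(\cF)$ be the Zariski closure of
$$\Big\{\sum_{h\in\cF}\gamma_h^{j+2}:\gamma_h\in\CC^h\Big\}.$$
This is an irreducible variety, and we claim that it determines $\cF$.

By generic smoothness (Terracini's lemma~\cite{Lan}), the tangent space at a general point of $J(\cF)$ is the image of the differential of the parametrization. It equals $\mathcal T=\sum_h\gamma_h^{j+1}\CC^h$ with generic $\gamma_h$. Let $f=\sum_h\gamma_h^{j+1}\ell_h\in\mathcal T$. The derivative of the $h$-th term with respect to $t_s$ lies in $\gamma_h^j\CC^h$. By Lemmas~\ref{lem:count} and~\ref{lem:direct}, $\partial f/\partial t_s=0$ if and only if each term is free of $t_s$. Since $\gamma_{hs}\ne0$ for $s\in h$, this happens if and only if $\ell_h=0$ for all $h$ containing $s$. In particular, $f=0$ forces all $\ell_h=0$. It follows that, for each $S\subseteq V$,
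$$\dim\big(\mathcal T\cap\CC[t_s:s\in S]\big)=\sum_{h\in\cF,\ h\subseteq S}|h|.$$
The left side depends only on $J(\cF)$. M\"obius inversion over $S$ recovers $\cF$, which proves the claim.

By Theorem~\ref{thm:B}(a), $\mathcal C^{(3)}$ generically determines $B$. Then $\mathcal C^{(j+4)}$ determines, for each pair $u\ne v$, the form
$$\cum(\varepsilon_u,\varepsilon_v,t\varepsilon,\ldots,t\varepsilon)=\sum_{h\in\cH_{uv}}\kappa_{j+4}(L_h)\gamma_{hu}\gamma_{hv}\,\gamma_h^{j+2},\qquad t=(t_1,\ldots,t_p).$$
As the noise parameters vary, these forms are Zariski dense in $J(\cH_{uv})$. There are finitely many families $\cF$ on $V$, so a generic such form lies in $J(\cF)$ only if $J(\cH_{uv})\subseteq J(\cF)$. Thus $J(\cH_{uv})$ is the smallest of these varieties that contains the form. By the claim, this determines $\cH_{uv}$.

\emph{Lower bound.} Let $p=q=\lfloor\log_2d\rfloor$ and $\cD=\emptyset$. Suppose that a map as in the definition of $k(d)$ exists for some $k$ with $2\le k\le\alpha q$. List the $n=2^q-q-1$ subsets of $V$ of size at least two, and let $G_i$ have the first $i$ of them as its edges. Each $G_i$ has codegree at most $d$. Let $Y_i$ be the Zariski closure of the set of cumulants of orders $2,\ldots,k$ in the model of $G_i$. Then $Y_0\subseteq\cdots\subseteq Y_n$ are irreducible varieties of positive dimension. By~\eqref{eq:entropy}, their ambient space has dimension
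$$\binom{q+k}k-q-1\le n.$$
So $Y_i=Y_{i+1}$ for some $i$. Call this variety $Y$.

Choose generic parameters $\theta$ in the interior of the parameter set of $G_i$. Their image is a smooth point of $Y$, and near $\theta$ the parametrization is a submersion onto the manifold of real smooth points of $Y$. Hence our map returns $G_i$ on a whole neighborhood $O$ of this point in $Y(\R)$. Now add the next hidden variable with small nonzero loadings, and keep the other parameters near $\theta$. The resulting cumulants lie in $Y(\R)$, and by continuity they lie in $O$. So the map is wrong on a nonempty open set of parameters of $G_{i+1}$, a contradiction.
\end{proof}

Lemmas~\ref{lem:count} and~\ref{lem:direct} also show that the powers $\gamma_h^{j+1}$, $h\in\cH_{uv}$, are generically independent. So Algorithm~\ref{alg:H} stops by degree $j+1$, and the order it uses is at most $(2+o(1))k(d)$.

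\subsection{Graphs with bows}

We return to the general confounding allowed by~\eqref{eq:trek}. This condition depends only on the inclusion-maximal members of $\cH\cup\{\{v\}:v\in V\}$, which we call the \emph{facets} of $G$.

\begin{definition}
A mixed graph is \emph{separated} if, for each edge $u\to v$, some facet contains $u$ but not $v$, and some facet contains $v$ but not $u$.
\end{definition}

Every bow-free graph is separated. So is the graph on $p\ge3$ vertices in which $\cH$ consists of all pairs and $u\to v$ for all $u<v$, although every pair of its vertices forms a bow.

\begin{theorem}\label{thm:bows}
For each $r\geq2$ there is a map with the following property. Let $G$ be a separated acyclic mixed graph whose facets have fewer than $r$ vertices, let $B$ be any matrix with support $\cD$, and let $\mathcal E^{(2r)}$ be generic subject to~\eqref{eq:trek}. Then the map sends $\mathcal C^{(2r)}$ to $B$ and the facets of $G$.
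\end{theorem}

The choice $r=p+1$ covers all separated acyclic graphs on $V$. The proof begins by locating the rank-one tensors in the image of a flattening, a familiar step in overcomplete independent component analysis~\cite{WS}. The inclusions used afterwards play a role similar to the inclusions of sibling sets in~\cite{TDE}.

\begin{proof}
Let $F_1,\ldots,F_n$ be the facets, and put $U=\sum_i\Sym^r(\R^{F_i})$. View $\mathcal E^{(2r)}$ as a $p^r\times p^r$ matrix. By~\eqref{eq:trek}, its image lies in $U$. The image equals $U$ for the tensor $\sum_lz_l^{\otimes2r}$, where each $z_l$ is supported in a facet and the $z_l^{\otimes r}$ form a basis of $U$. So it equals $U$ generically. Since $r>|F_i|$ for all $i$, we have $z^{\otimes r}\in U$ exactly when $z$ is supported in a facet. Therefore
$$\{z:z^{\otimes r}\in\im\mathcal C^{(2r)}\}=\bigcup_iA\R^{F_i}.$$
The irreducible components of this set are the spaces $A\R^{F_i}$, so $\mathcal C^{(2r)}$ determines them.

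For subsets $F_1,\ldots,F_n$ of $V$, put $\tau(v)=\{i:v\in F_i\}$. Call $(B,F_1,\ldots,F_n)$ \emph{admissible} if $B$ has acyclic support and $\tau(u),\tau(v)$ are incomparable under inclusion whenever $b_{vu}\ne0$. The sets need not be distinct or maximal here. It remains to show that two admissible tuples with $A\R^{F_i}=A'\R^{F_i'}$ for all $i$ are equal. We use induction on $p$, the case $p=1$ being clear.

The matrix $M=W'A$ maps $\R^{F_i}$ onto $\R^{F'_i}$ for each $i$. Hence
\begin{equation}\label{eq:types}
M_{vs}\ne0\ \Rightarrow\ \tau(s)\subseteq\tau'(v),\qquad (M^{-1})_{sv}\ne0\ \Rightarrow\ \tau'(v)\subseteq\tau(s).
\end{equation}
Let $v$ have no children in the graph of $B'$. Then $M^{-1}e_v=WA'e_v=We_v$. The support $S$ of this vector consists of $v$ and its children in the graph of $B$. By~\eqref{eq:types}, $\tau'(v)\subseteq\tau(s)$ for all $s\in S$. Since $\sum_sM_{vs}(M^{-1})_{sv}=1$, some $s_0\in S$ satisfies $\tau(s_0)=\tau'(v)$. In particular $\tau(s_0)\subseteq\tau(v)$, so admissibility forces $s_0=v$. Then $\tau(v)\subseteq\tau(s)$ for all $s\in S$, and admissibility forces $S=\{v\}$. Thus $v$ has no children in either graph, and $\tau(v)=\tau'(v)$.

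Deleting the $v$-th coordinate maps $A\R^{F_i}$ onto the corresponding space for the tuple with $v$ removed, and likewise for $A'\R^{F_i'}$. By induction, $\tau(s)=\tau'(s)$ and $w_s=w_s'$ for all $s\ne v$. Finally, $W'=MW$ and $M_{vv}=1$, so
$$w_v'-w_v=\sum_{s\ne v}M_{vs}w_s.$$
Suppose that this is nonzero. Among the vertices $s\ne v$ with $M_{vs}\ne0$, take the last in a topological order. The $s$-th entries give $b_{vs}-b'_{vs}=M_{vs}\ne0$, so $s\to v$ is an edge in one of the two graphs. But $\tau(s)\subseteq\tau(v)$ by~\eqref{eq:types}, which contradicts admissibility. Hence $w_v=w_v'$.
\end{proof}

An edge $u\to v$ that violates separation can be deleted or reversed without changing $X$. If $\tau(u)\subseteq\tau(v)$, take $\varepsilon_v+b_{vu}\varepsilon_u$ as the error of $v$. This preserves~\eqref{eq:trek} and gives an acyclic model without the edge. If $\tau(v)\subseteq\tau(u)$, take $\varepsilon_v+b_{vu}\varepsilon_u$ and $-\varepsilon_v/b_{vu}$ as the errors of $v$ and $u$. This exchanges $u$ and $v$ in the facets and reverses the edge, though it may create a cycle.

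For linear confounding, logarithmic order suffices to identify the mixing matrix even when there are bows and cycles. The graphs compatible with a mixing matrix are studied in~\cite{SGKZ,SRD,DASZ}.

\begin{proposition}
Consider the linear confounding model of any mixed graph of codegree $d$, with $I-B$ invertible. For generic noise parameters, the cumulant tensor of order $2\lfloor\log_2d\rfloor+5$ determines the vectors $a_v$, $v\in V$, and $A\gamma_h$, $h\in\cH$, as one unordered collection, up to scale.
\end{proposition}

\begin{proof}
Let $j=\lfloor\log_2d\rfloor+2$. Contract a linear relation among the tensors $e_s^{\otimes j}$ and $\gamma_h^{\otimes j}$ with $e_u\otimes e_v$, where $u\ne v$. By Lemma~\ref{lem:log}, the coefficients of all $h\in\cH_{uv}$ vanish. This holds for every pair, so the relation is trivial. Applying $A$, we see that the tensors $z^{\otimes j}$ are independent as $z$ runs over the vectors in the statement. Now
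$$\mathcal C^{(2j+1)}=\sum_z\kappa_z\,z^{\otimes j}\otimes z^{\otimes j}\otimes z,$$
where $\kappa_z\neq0$ is the cumulant of the corresponding variable $\xi_v$ or $L_h$. Jennrich's theorem~\cite{LRA} says that a three-way decomposition with independent first factors, independent second factors and pairwise non-proportional third factors is the unique one of minimal length. The claim follows.
\end{proof}

\section{Further Discussion}\label{sec:discussion}

We have shown that bow-free acyclic graphs can be learned without searching over parent sets or cliques, and we have determined the order of cumulants needed under linear confounding up to lower-order terms. Our polynomial-time bound on the order is asymptotically twice the optimum, and we do not know whether this factor can be removed. Theorem~\ref{thm:order} concerns the worst case. On a graph whose edges are all small, the clique tests of~\cite{LRW} may use a lower order than Algorithm~\ref{alg:H}.

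Theorem~\ref{thm:bows} is an identifiability statement and comes with no polynomial running time. In its setting the order has to grow with the size of the facets. Indeed, at orders below $|h|$, condition~\eqref{eq:trek} does not distinguish an edge $h$ from the family of its proper subsets.

Finally, our running times are arithmetic, and we have not tested the algorithms on data. Theorem~\ref{thm:stable} gives consistency but no explicit sample size. Such a bound would require control of the conditioning of the matrices in Algorithms~\ref{alg:B} and~\ref{alg:H}.

\end{document}
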